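# Stable Thompson Sampling with Contexts: Valid Inference for Few Actions, Failure for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Halder, Pan and Khamaru showed that inflating the posterior variance of Thompson Sampling restores classical inference in multi-armed bandits. We study this remedy in linear contextual bandits. With two actions, we prove that a logarithmic inflation makes the whole Gram matrix asymptotically deterministic for *every* bounded context sequence. The bound is non-asymptotic and uniform over bounded parameters. It needs no stationarity, margin condition, covariate diversity or clipping. Ordinary least-squares intervals are then valid whenever the data dominate the ridge penalty, and the regret is within an arbitrarily slowly growing factor of the standard LinUCB bound. With polylogarithmic inflation, stability and valid inference extend to as many as seven arms with separate linear models. Some limit on the number of arms is necessary: for a large constant number of arms, the coverage of Wald intervals can be arbitrarily close to zero even under polynomial inflation.

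## 1 Introduction

Adaptive experiments often tailor their decisions to covariates. A mobile health study decides whether to send a prompt given the state of a participant [19], and a website chooses an article given a visitor's profile [18]. Linear Thompson Sampling [2, 3] is a standard algorithm for such problems. After the experiment, the analyst wants confidence intervals for the regression coefficients, but adaptive sampling can invalidate the usual ones [7, 25].

For bandits without covariates, Halder, Pan and Khamaru [10] found a simple remedy. If the posterior variance is multiplied by a slowly diverging factor, the pull counts become asymptotically deterministic. This is the stability condition of Lai and Wei [15], and it makes Wald intervals valid. They closed by calling for such guarantees for broader classes of algorithms.

Covariates change the problem. The pull counts are replaced by a Gram matrix whose eigenvalues may grow at unrelated rates and whose eigenvectors may rotate. Large gaps, small gaps and ties can occur in the same experiment. If the population drifts, there is no limiting allocation to converge to. This paper shows that variance inflation overcomes all of these difficulties when there are few actions, and that it can fail when there are many.

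### 1.1 Related work

Two approaches to adaptive inference change the interval. The **non-asymptotic** one uses self-normalized concentration [1]. It widens Wald intervals by a factor of order $\sqrt{d\log T}$, and such a loss is unavoidable for general adaptive designs [16]. The **asymptotic** one reweights or debiases the estimator [7, 9, 25].

The **stability** approach keeps the classical interval. Without covariates, stability is known for UCB [13, 14]. For inflated Thompson Sampling it was proved in [10] with at most two optimal arms, and by Yan and Zhong [24] with any number of optimal arms and arbitrarily slow inflation. It fails at ties for uninflated Thompson Sampling [12], and it conflicts with minimax regret [6].

In linear models, LinUCB has been analyzed on the unit ball [8] and in a small-gap regime [20]. Praharaj and Khamaru [22] construct a stable regularized EXP4 algorithm for i.i.d. contexts. Shen et al. [23] work with a weaker, directional notion, and identify direction-dependent information growth as the obstacle to full-matrix stability. We know of no earlier stability theorem for Thompson Sampling with contexts, or for any low-regret algorithm under arbitrary context sequences.

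Several of our tools are borrowed. Comparison with a noiseless recursion follows [13, 14], and a Lyapunov argument for tied arms appears in [24]. The least-squares potential goes back to [15]. Measuring a matrix recursion by an affine-invariant discrepancy is familiar from Kalman filtering [5]. The new ingredient is Lemma 2, which shows that the feedback of Thompson Sampling does not increase such a discrepancy.

### 1.2 Contributions

Theorem 1 bounds the distance between the Gram matrix and an explicit deterministic sequence, simultaneously at all times. It covers two actions with arbitrary features, and up to seven arms with separate parameters. The noise needs only a finite variance. Corollary 1 deduces valid classical inference, and Proposition 1 bounds the regret.

Theorem 2 shows that both stability and Wald inference can fail for a large constant number of arms. This dependence on the number of arms has no counterpart in the results of [24] for bandits without contexts.

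## 2 Linear contextual bandits and Thompson sampling

There are $T\ge3$ rounds. In round $t$ the learner sees a context $(x_{t,1},\dots,x_{t,K})$, which consists of $K$ vectors in the unit ball of $\mathbb R^d$. The context has law $\nu_t$ and is independent of the past. The laws $\nu_t$ are arbitrary and unknown. In particular, they may be point masses, so any exogenous context process is covered by conditioning on it.

The learner chooses $A_t\in[K]$ and observes
$$Y_t=X_t^\top\theta+\xi_t,\qquad X_t:=x_{t,A_t}.$$
Given the past, the context and $A_t$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t\le T}\Big(\max_a x_{t,a}^\top\theta-X_t^\top\theta\Big).$$

> **Algorithm 1: Linear Thompson Sampling with variance inflation**
>
> **Inputs:** inflation $\gamma\ge1$ and ridge parameter $\lambda\ge1$. Set $V_0=\lambda I$ and $\hat\theta_0=0$.
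>
> For $t=1,\dots,T$:
> 1. Draw $\tilde\theta_t\sim\mathcal N(\hat\theta_{t-1},\gamma V_{t-1}^{-1})$.
> 2. Play the action $A_t$ with the largest index $x_{t,a}^\top\tilde\theta_t$.
> 3. Set $V_t=V_{t-1}+X_tX_t^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s$.

Almost surely, ties occur only between identical features, so the tie-breaking rule is immaterial. For $x_{t,a}=e_a$ this is the algorithm of [10], with a ridge penalty in place of the initial pulls.

We consider two settings.

* **Setting I (two actions).** Here $K=2$ and the features are arbitrary. We put $L=1$.
* **Setting II (separate arms).** The coordinates are split into $K$ blocks, $x_{t,a}$ is supported on block $a$, and $K\le7$. This is the disjoint model of [18]. We put $L=\log T$.

We write $|\cdot|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $\phi,\Phi$ for the standard normal density and distribution function. Outside Appendix C, the letters $c,C$ denote positive universal constants. Put
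$$\Gamma=d\log\Big(1+\frac{T}{d\lambda}\Big),\qquad \ell_t=\|X_t\|^2_{V_{t-1}^{-1}}\le1 .$$
The elliptical potential lemma [1, Lemma 11] gives $\sum_{t\le T}\ell_t\le2\log\det(V_T/\lambda)\le2\Gamma$.

## 3 Statistical inference with Thompson Sampling

In asymptotic statements, $d$ and $\sigma>0$ are fixed. The parameter, the context laws and the tuning may vary with $T$.

**Definition 1.** The algorithm is *stable* if there are deterministic positive definite matrices $U_T$ such that $U_T^{-1/2}V_TU_T^{-1/2}\to I$ in probability.

Let $\Sigma_T=\sum_tX_tX_t^\top$. Let $\check\theta$ be the ordinary least-squares estimator and $\hat\sigma^2$ its mean squared residual. For a deterministic $v\neq0$, the Wald interval for $v^\top\theta$ is
$$v^\top\check\theta\ \pm\ z_{1-\alpha/2}\,\hat\sigma\,\|v\|_{\Sigma_T^{-1}}.\tag{1}$$
The following version of [15, Theorem 3] is proved in Appendix D.

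**Lemma 1.** *Suppose that the algorithm is stable and $\lambda\to\infty$. Suppose also that the noise has conditional variance exactly $\sigma^2$ and uniformly bounded conditional fourth moments.*

*(a) The set $\{\vartheta:\|\sum_tX_t(Y_t-X_t^\top\vartheta)\|^2_{V_T^{-1}}\le\sigma^2\chi^2_{d,1-\alpha}\}$ contains $\theta$ with probability at least $1-\alpha-o(1)$.*

*(b) If $\lambda_{\min}(V_T)/\lambda\to\infty$ in probability, the coverage of (1) tends to $1-\alpha$.*

The condition in (b) says that the data outweigh the ridge penalty. It involves only the observed design.

## 4 Stable Thompson Sampling with contexts

For a given context, let $\pi_a(\vartheta,V)$ be the probability that action $a$ is chosen when the parameter is drawn from $\mathcal N(\vartheta,\gamma V^{-1})$. Define deterministic matrices by
$$U_0=\lambda I,\qquad U_t=U_{t-1}+F_t,\qquad F_t=\mathbb E_{\nu_t}\sum_a\pi_a(\theta,U_{t-1})\,x_{t,a}x_{t,a}^\top .\tag{2}$$
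These matrices are used only in the analysis.

### 4.1 Theoretical guarantees

**Theorem 1 (Stability under arbitrary contexts).** *In Settings I and II, for all context laws, all $\theta$ and all $0<\varepsilon\le1/L$,*
$$\mathbb P\Big(\max_{t\le T}\big\|U_t^{-1/2}V_tU_t^{-1/2}-I\big\|_F\ge\varepsilon\Big)\le\frac{C}{\varepsilon^2}\left(\frac{\sigma^2\Gamma+\lambda|\theta|^2}{\gamma}+\frac d\lambda\right).$$

We prove the two-action case in Section 5 and Appendix A, and complete Setting II in Appendix B.

Let $\omega=\omega_T\to\infty$ arbitrarily slowly, and choose
$$(\gamma,\lambda)=\begin{cases}(\omega\, d\log T,\ \sqrt\omega\, d)&\text{in Setting I},\\ (\omega\, d\log^4T,\ \sqrt\omega\, d\log^2T)&\text{in Setting II}.\end{cases}\tag{3}$$

**Corollary 1.** *With the tuning (3), Algorithm 1 is stable along every sequence of context laws and bounded parameters. Under the noise assumptions of Lemma 1, its conclusions therefore apply. The condition in Lemma 1(b) holds automatically if $\lambda=o(T)$ and the contexts are i.i.d. from a fixed law with $\mathbb E\sum_ax_ax_a^\top\succ0$.*

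Since the parameter may vary with $T$, the corollary covers ties, local alternatives and fixed gaps at once.

**Regret comparison.** The cost of the inflation is as follows.

**Proposition 1.** *In Settings I and II, suppose that the noise is conditionally $\sigma$-sub-Gaussian and $\gamma\ge2\sigma^2(\Gamma+2\log T)+2\lambda|\theta|^2$. Then*
$$\mathcal R(T)\le C\sqrt{\gamma\,\Gamma\,T}+2|\theta| .$$

In Setting I, the tuning (3) gives regret $O(d\log T\sqrt{\omega T})$. This is the standard LinUCB bound [1] multiplied by $\sqrt\omega$. The regret analysis of Agrawal and Goyal [3] already prescribes an inflation of order $d\log T$. With two actions, stability thus needs only arbitrarily slow additional growth of $\gamma$ and $\lambda$.

### 4.2 Failure with many arms

**Theorem 2.** *There is a universal $K_0$ with the following property. For every $K\ge K_0$ and $\alpha,\beta\in(0,1)$, there exist a model with $K$ separate arms and $\mathcal N(0,1)$ noise, a parameter $\theta$ and a vector $v$, none depending on $T$, such that the following holds. Whenever $\gamma\to\infty$ and $\gamma,\lambda\le T^{1/20}$, there are context laws under which:*

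1. *$\lambda_{\min}(V_T)/\lambda\to\infty$ in probability;*
2. *Algorithm 1 is not stable;*
3. *the limiting coverage of (1) is at most $\beta$.*

The mechanism is positive feedback. A good arm wins only when its advantage exceeds the largest random perturbation among its competitors. If there are many competitors, a small gain in information sharply raises its chance of winning. If its pulls are also the most informative, this produces a further gain in information. Inflation reduces the direct effect of reward noise to order $\gamma^{-1/2}$, but the feedback amplifies it back to order one. The proof is in Appendix C.

## 5 Proof of Theorem 1

### 5.1 A supermartingale

Let $S_t=V_t(\hat\theta_t-\theta)=\sum_{s\le t}X_s\xi_s-\lambda\theta$. For positive definite $U,V$ and a vector $S$, define
$$J=\operatorname{tr}(U^{-1}V+V^{-1}U)-2d,\qquad Q=\gamma^{-1}S^\top(V^{-1}+U^{-1})S .$$
If $w_1,\dots,w_d$ are the eigenvalues of $V^{-1}U$, then $J=\sum_i(w_i-1)^2/w_i$. Hence $J\le1/2$ implies
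$$w_i\in[\tfrac12,2],\qquad (w_i-1)^2\le2J,\qquad\|U^{-1/2}VU^{-1/2}-I\|_F^2\le2J.\tag{4}$$
The derivative of $J$ when $V$ moves in direction $P$ and $U$ in direction $G$ is
$$D(P,G)=\operatorname{tr}\big[(U^{-1}-V^{-1}UV^{-1})P\big]+\operatorname{tr}\big[(V^{-1}-U^{-1}VU^{-1})G\big].$$

**Lemma 2 (Drift).** *There are universal constants $0<c_0\le1/4$ and $C_0\ge1$ with the following property. Let $U,V\succeq\lambda I$, block diagonal in Setting II, and suppose that $J+Q\le c_0/L^2$. For any context, put*
$$P=\sum_a\pi_a(\theta+V^{-1}S,V)\,x_ax_a^\top,\qquad G=\sum_a\pi_a(\theta,U)\,x_ax_a^\top .$$
*Then*
$$D(P,G)\le\frac{C_0}\gamma\Big(\|V^{-1}S\|_P^2+\|U^{-1}S\|_G^2\Big)+\frac{C_0}{\lambda T}.$$

We first deduce the theorem. Write $J_t,Q_t$ for the values at $(U_t,V_t,S_t)$, and set $\Psi_t=J_t+2C_0Q_t$. Let $\tau$ be the first $t\ge0$ with $\Psi_t\ge c_0\varepsilon^2$. Consider a round $t\le\tau$. Drop the subscript $t-1$, and put $B=X_tX_t^\top$ and $f_t=\operatorname{tr}(U^{-1}F_t)\le1$.

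Apply $(1+x)^{-1}\le1-x+x^2$ to $V^{-1/2}BV^{-1/2}$, and use $U\preceq2V$. This gives
$$\operatorname{tr}(V_t^{-1}U_t)\le\operatorname{tr}(V^{-1}U)-\operatorname{tr}(V^{-1}UV^{-1}B)+2\ell_t^2+\operatorname{tr}(V^{-1}F_t).$$
Adding the same bound with $(V,B)$ and $(U,F_t)$ exchanged, we get
$$J_t\le J+D(B,F_t)+2\ell_t^2+2f_t^2.\tag{5}$$

Since $(1+x)^{-1}\le1-x/2$ on $[0,1]$, we also have
$$V_t^{-1}\preceq V^{-1}-\tfrac12V^{-1}BV^{-1},\qquad U_t^{-1}\preceq U^{-1}-\tfrac12U^{-1}F_tU^{-1}.\tag{6}$$
Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Using $S_t=S+X_t\xi_t$ and $U^{-1}\preceq2V^{-1}$,
$$\gamma\,\mathbb E_t[Q_t-Q]\le\mathbb E_t\Big[-\tfrac12\|V^{-1}S\|_B^2-\tfrac12\|U^{-1}S\|_{F_t}^2+3\sigma^2\ell_t\Big].\tag{7}$$

The context is independent of the past, so $\mathbb E_tB=\mathbb E_{\nu_t}P$ and $F_t=\mathbb E_{\nu_t}G$. Average Lemma 2 over the context and combine it with (5) and (7). The terms involving $S$ cancel, leaving
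$$\mathbb E_t[\Psi_t-\Psi_{t-1}]\le\mathbb E_t\Big[\frac{6C_0\sigma^2}{\gamma}\ell_t+2\ell_t^2\Big]+2f_t^2+\frac{C_0}{\lambda T}.$$

Features have norm at most one. By the Cauchy–Schwarz and Jensen inequalities, $\ell_t^2\le\operatorname{tr}(V^{-2}B)$ and $f_t^2\le\operatorname{tr}(U^{-2}F_t)$. Taking traces in (6) and telescoping bounds each of $\sum_t\ell_t^2$ and $\sum_tf_t^2$ by $2d/\lambda$. Also $\sum_t\ell_t\le2\Gamma$ and $\Psi_0=4C_0\lambda|\theta|^2/\gamma$. Therefore
$$c_0\varepsilon^2\,\mathbb P(\tau\le T)\le\mathbb E\Psi_{\tau\wedge T}\le C\Big(\frac{\sigma^2\Gamma+\lambda|\theta|^2}\gamma+\frac d\lambda\Big).$$
On $\{\tau>T\}$, (4) shows that all the Frobenius norms in the theorem are less than $\varepsilon$. ∎

### 5.2 Proof of Lemma 2 for two actions

The quantities $J$, $Q$, $\pi_a$ and both sides of the claimed inequality are invariant under
$$(x,S,\theta,U,V)\mapsto(Rx,\ RS,\ R^{-\top}\theta,\ RUR^\top,\ RVR^\top)$$
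for invertible $R$. We may therefore take $U=I$ and $V^{-1}=\operatorname{diag}(w_i)$. Then
$$D(P,G)=\sum_i(1+w_i)\big[(1-w_i)P_{ii}+(1-w_i^{-1})G_{ii}\big].\tag{8}$$

Let $p$ and $q$ be the probabilities of action 1 in $P$ and $G$. Write $\bar p=1-p$, $\bar q=1-q$ and $\delta=x_1-x_2$. With $m=x_2+p\delta$ and $n=x_2+q\delta$,
$$P=mm^\top+p\bar p\,\delta\delta^\top,\qquad G=nn^\top+q\bar q\,\delta\delta^\top .\tag{9}$$
For every $w>0$,
$$(1-w)m_i^2+(1-w^{-1})n_i^2=(m_i-n_i)^2-\big(\sqrt w\,m_i-n_i/\sqrt w\big)^2\le(p-q)^2\delta_i^2 .$$
Hence $D(P,G)\le\sum_i\delta_i^2g(w_i)$, where
$$\begin{aligned}g(w)&=(1+w)(p-q)^2+(1-w^2)p\bar p+(w-w^{-1})q\bar q\\&=-(1+w^{-1})(wp-q)(w\bar p-\bar q).\end{aligned}$$
The second form follows from $(p-q)^2+p\bar p+q\bar q=p\bar q+q\bar p$.

If $\delta=0$ we are done. Otherwise, put $w=\sum_i\delta_i^2w_i/|\delta|^2$. The first form of $g$ gives $g''\le-q\bar q/4$ on $(0,2]$, so
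$$D(P,G)\le|\delta|^2g(w)-\tfrac18q\bar q\sum_i\delta_i^2(w_i-w)^2.\tag{10}$$

The average $w$ is exactly the ratio of the two sampling variances of the index difference. Thus the matrix problem has become a scalar one:
$$q=\Phi(u),\qquad p=\Phi\Big(\frac{u+\eta}{\sqrt w}\Big),\qquad u=\frac{\delta^\top\theta}{\sqrt\gamma\,|\delta|},\qquad\eta=\frac{\delta^\top V^{-1}S}{\sqrt\gamma\,|\delta|}.$$
When $\eta=0$, the factors $wp-q$ and $w\bar p-\bar q$ both have the sign of $w-1$, so $g(w)\le0$. The next lemma, proved in Appendix A, allows for estimation error.

**Lemma 3.** *For $p,q$ of this form, with any $u\in\mathbb R$ and with $|w-1|,|\eta|\le1/20$,*
$$(wp-q)(w\bar p-\bar q)\ge c\,q\bar q\,(w-1)^2-C\eta^2(p\bar p+q\bar q).$$

The lemma applies for small $c_0$, by (4) and because $|\eta|\le2\sqrt Q$. Inserting it in (10) gives
$$D(P,G)\le-c\,q\bar q\sum_i\delta_i^2(w_i-1)^2+\frac C\gamma(p\bar p+q\bar q)(\delta^\top V^{-1}S)^2.$$
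By (9), $p\bar p(\delta^\top V^{-1}S)^2\le\|V^{-1}S\|_P^2$. For the part weighted by $q\bar q$, use
$$(\delta^\top V^{-1}S)^2\le2(\delta^\top S)^2+2|S|^2\sum_i\delta_i^2(w_i-1)^2.\tag{11}$$
Here $q\bar q(\delta^\top S)^2\le\|U^{-1}S\|_G^2$ by (9). Since $|S|^2/\gamma\le c_0$, the last term of (11) is absorbed by the negative term when $c_0$ is small. ∎

## 6 Discussion

Variance inflation weakens the effect of reward noise on each decision. Whether that is enough for inference depends on how the algorithm propagates small perturbations. With two actions, or with at most seven separate arms, it does not amplify them, whatever the contexts. With many arms it can.

Several questions remain open. Our value of $K_0$ is astronomically large, and we do not expect seven to be sharp. The counterexample uses nonstationary contexts that depend on the horizon and the tuning, so it does not settle the case of many arms under a fixed i.i.d. law. Theorem 1 does not cover three actions with shared features. Finally, arbitrarily slow inflation suffices for a fixed bandit without contexts [24], and we do not know whether the logarithms in (3) are necessary.

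## Appendix A: Proof of Lemma 3

Changing the signs of $u$ and $\eta$ exchanges the two factors, so assume $u\ge0$. Put
$$k=w-1,\qquad z=\frac{u+\eta}{\sqrt w},\qquad e=\frac\eta{\sqrt w},\qquad\kappa=\frac1{\sqrt w(1+\sqrt w)}\in[0.48,0.52].$$
Then $u-z=\kappa uk-e$. By the mean value theorem, $\bar p-\bar q=(u-z)\varphi$, where $\varphi$ is a value of $\phi$ between $u$ and $z$. Setting $b=\bar p+\kappa u\varphi$, we obtain
$$w\bar p-\bar q=kb-e\varphi,\qquad wp-q=k(1-b)+e\varphi .$$

We have $\bar p\le\Phi(|e|)<0.53$ and
$$u\varphi\le\max(1,\sqrt w)\sup_xx\phi(x)+|\eta|\phi(0)<0.3 .$$
Thus $0<b\le3/4$, and the product of the two factors is at least
$$\tfrac14k^2b-|ke|\varphi-e^2\varphi^2\ \ge\ \tfrac18k^2b-3e^2\varphi^2/b .$$
Since $p,q\ge0.47$, it remains to show that $b\ge c\bar q$ and $\varphi^2/b\le C(\bar p+\bar q)$.

If $u\le1$, both bounds follow from $b\ge\bar p\ge\Phi(-1.1)$.

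If $u\ge1$, then $z\ge0$ and $|u-z|\le\kappa u$, so $\bar q\le\bar p+\kappa u\varphi=b$. Apply the Mills ratio bound $\phi(x)\le(1+x)\Phi(-x)$ at $x=\min(u,z)$. It gives $\varphi\le2u\max(\bar p,\bar q)$. Hence $\varphi^2/b\le\varphi/(\kappa u)\le5(\bar p+\bar q)$. ∎

## Appendix B: Proof of Lemma 2 for separate arms

The number seven comes from the following inequality.

**Lemma 4.** *Let $K\le7$, and let $Z_1,\dots,Z_K$ be independent standard normals. For $r\in[0,1]$, consider the indices $\mu_a+re_a+s_a(r)Z_a$, where $s_a(r)=s_a\exp(rh_a)>0$. Let $p_a(r)$ be the probability that index $a$ is the largest, and put $H(r)=\sum_ah_as_a(r)^2p_a(r)$. Then*
$$H'(r)\ge\frac1{40}\sum_ah_a^2s_a(r)^2p_a(r)-13\sum_ae_a^2p_a(r).$$

*Proof.* By reparametrization, it suffices to treat $r=0$. Let $A$ be the winning arm and $k_a=h_as_a$. The expected maximum is a smooth function of $(\mu,s)$. Its derivative in $\mu_a$ is $p_a$, and its derivative along the path is $\mathbb E[e_A+k_AZ_A]$. Exchanging the two derivatives and differentiating the Gaussian density gives
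$$s_ap_a'=s_a\partial_{\mu_a}\mathbb E[e_A+k_AZ_A]=\mathbb E[(e_A+k_AZ_A)Z_a]-k_ap_a .$$
Put $N=\mathbb E\big[\sum_{a\ne A}k_aZ_a\mid A,Z_A\big]$. Since $H'=\sum_a(2k_a^2p_a+k_as_ap_a')$,
$$H'=\mathbb E\big[k_A^2+(k_AZ_A+e_A)(k_AZ_A+N)\big]\ge\mathbb Ek_A^2-\tfrac14\mathbb E(N-e_A)^2.\tag{12}$$

Let $z_a=(\max_{j\ne a}(\mu_j+s_jZ_j)-\mu_a)/s_a$, which is independent of $Z_a$. Given $(A,Z_A)$, each losing $Z_a$ is a standard normal truncated above at $z_a$. Therefore $N=-\sum_{a\ne A}k_a\phi(z_a)/\Phi(z_a)$. By Cauchy–Schwarz,
$$\mathbb EN^2\le(K-1)\sum_ak_a^2\,\mathbb E\frac{\phi(z_a)^2}{\Phi(z_a)} .$$

Comparing the Gaussian measures of a square and its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Equivalently, $\phi(z)^2\le\frac2\pi\Phi(z)\Phi(-z)$. As $\mathbb E\Phi(-z_a)=p_a$, we conclude that
$$\mathbb EN^2\le\frac{2(K-1)}\pi\,\mathbb Ek_A^2\le\frac{12}\pi\,\mathbb Ek_A^2 .$$
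Insert $(N-e_A)^2\le1.02N^2+51e_A^2$ in (12), and note that $1-3.06/\pi>1/40$. ∎

We now prove Lemma 2. Choose block-diagonal coordinates with $U=I$ and $V^{-1}=\operatorname{diag}(w_i)$. Let $p_a$ and $q_a$ be the action probabilities in $P$ and $G$. In these coordinates, define
$$s_a=|x_a|,\quad w_{(a)}=\frac{\sum_ix_{a,i}^2w_i}{s_a^2},\quad h_a=\tfrac12\log w_{(a)},\quad\mu_a=\frac{x_a^\top\theta}{\sqrt\gamma},\quad e_a=\frac{x_a^\top V^{-1}S}{\sqrt\gamma}.$$
The indices are independent across arms, so $q_a=p_a(0)$ and $p_a=p_a(1)$. Moreover $s_a^2\le1/\lambda$, and both $|h_a|$ and $|e_a|/s_a$ are at most $C\sqrt{c_0}/\log T$.

Arms with zero features can be merged into one arm with $h_a=e_a=0$. The integrated form of Lemma 4 extends to that arm by letting $s_a\downarrow0$.

Put $g_a(w)=(1-w^2)p_a+(w-w^{-1})q_a$. By (8) and concavity, as in (10),
$$D(P,G)\le\sum_as_a^2g_a(w_{(a)})-\frac18\sum_aq_a\sum_ix_{a,i}^2(w_i-w_{(a)})^2.\tag{13}$$
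Since $g_a(w_{(a)})=-2\sinh(2h_a)(w_{(a)}p_a-q_a)$, the first sum is at most
$$-4\big(H(1)-H(0)\big)+C\sum_a|h_a|^3s_a^2(p_a+q_a).\tag{14}$$

Next we compare the probabilities along the path. Under the law with parameter $r$, all standardized indices are at most $\sqrt{2\log T}$ in absolute value, except with probability $K/T$. On that event, the log-likelihood ratio against any other parameter $r'$ is $O(\sqrt{c_0})$. For small $c_0$, it follows that
$$p_a(r)\le2p_a(r')+K/T\qquad\text{for all }r,r'\in[0,1].$$
Integrate Lemma 4 and absorb the cubic term. This bounds (14) by
$$-c\sum_aq_as_a^2h_a^2+C\sum_aq_ae_a^2+\frac C{\lambda T}.$$
Combining this with (13),
$$D(P,G)\le-c\sum_aq_a\sum_ix_{a,i}^2(w_i-1)^2+\frac C\gamma\sum_aq_a(x_a^\top V^{-1}S)^2+\frac C{\lambda T}.$$
Apply (11) with $x_a$ in place of $\delta$, and absorb its last term as before. ∎

## Appendix C: Proof of Theorem 2

We construct an experiment of length $O(T^{0.9})$ in which one coefficient has a bias comparable to its standard error, and then repeat it. The amplification step uses the known way in which small noise near an unstable equilibrium produces a random initial condition [4]. Accumulating bias over coordinates is also a known device [17, Chapter 20]. Constants in this appendix may depend on the fixed model.

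### C.1 An unstable equilibrium

Put $m=K-1$. Let $M$ be the maximum of $m-1$ independent standard normals, and let $Z$ be another one. Choose $u$ so that $\mathbb P(Z+u>M/2)=1/2$.

For $y\in(0,\infty)^m$ and $j\in[m]$, give arm $j$ the index $u+Z_j/\sqrt{y_j}$, and give every other arm $a\in[m]$ the index $Z_a/(2\sqrt{y_a})$. Let $p_{a|j}(y)$ be the probability that $a$ wins. Define the smooth vector field
$$\mathbf f_a(y)=\frac85\Big(p_{a|a}(y)+\frac14\sum_{j\ne a}p_{a|j}(y)\Big)-y_a .$$
On the diagonal, $\mathbf f(y\mathbf 1)=f(y)\mathbf 1$, where
$$f(y)=\tfrac25+\tfrac65\,\mathbb P(Z+u\sqrt y>M/2)-y .$$
Thus $f(1)=0$, and $\Lambda:=f'(1)=\frac35u\,\mathbb E\phi(u-M/2)-1$.

As $m\to\infty$, we have $M-\sqrt{2\log m}\to0$ in probability. Hence $u-\frac12\sqrt{2\log m}\to0$ and $\Lambda\to\infty$. Choose $K_0$ so that $\Lambda\ge1$ for all $K\ge K_0$.

The Jacobian $\nabla\mathbf f(\mathbf 1)$ has equal diagonal entries, equal off-diagonal entries and row sums $\Lambda$. At $y=\mathbf 1$,
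$$\partial p_{a|j}/\partial y_a=\tfrac12\mathbb E[(1-Z_a^2)\mathbb I\{a\text{ wins}\}]\le\tfrac12p_{a|j}.$$
So the diagonal entries are at most $-1/2$, and the off-diagonal entries are positive. The Jacobian is therefore symmetric with largest eigenvalue $\Lambda$.

The zeros of $f$ adjacent to $1$ lie in $[2/5,8/5]$. On the interval between them, let $\psi$ be the inverse of
$$y\mapsto(y-1)\exp\int_1^y\Big(\frac\Lambda{f(x)}-\frac1{x-1}\Big)dx .$$
Then $\psi:\mathbb R\to(2/5,8/5)$ is smooth and strictly increasing, with $\psi(0)=\psi'(0)=1$. For every $s$, the function $t\mapsto\psi(se^{\Lambda t})$ solves $\dot y=f(y)$.

### C.2 The experiment

The arms are $0,1,\dots,m$. Each has a slope coordinate and an intercept coordinate, with parameter $(0,1)$. Write the block of $V$ for arm $a$ as $\begin{pmatrix}n_a&r_a\\r_a&N_a\end{pmatrix}$. Let $M_a$ be the slope component of $S$, which is a martingale, and put $W_a=M_a/\sqrt{n_a}$. Set
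$$h=1/\lceil\sqrt T\rceil,\qquad n=T^{1/8},\qquad\epsilon=\gamma^{-3/4},\qquad\tau=\Lambda^{-1}\log(1/\epsilon).$$
Each of $\lambda/n$, $\sqrt{h\tau}$, $\tau/\gamma$ and $T^{-1/3}$ is $o(\epsilon)$.

By the first inequality in (6), $\|S_t\|^2_{V_t^{-1}}-\sum_{s\le t}\ell_s$ is a supermartingale. Hence, with probability tending to one, $\|S_t\|_{V_t^{-1}}\le T^{1/30}$ for all $t$. We work on this event.

**Phase 0 (preparation).** For each arm in turn, offer it the feature $(0,1)$ for $\lceil T^{0.9}\rceil$ rounds, with all other features zero. The arm's cumulative reward is a random walk with positive drift, so it is bounded below by $-O_P(1)$. The arm is therefore pulled with probability at least $1/2-o_P(1)$ throughout. With probability tending to one, $N_a\ge T^{0.9}/3$ for every $a$.

Below, the two coordinates of a feature are both nonzero only in Phase 2, and the squared intercepts of those features sum to $O(\gamma\tau)$. By Cauchy–Schwarz, $|r_a|/\sqrt{n_aN_a}=O(T^{-0.4})$ at all later times. Replacing each block by its diagonal then gives two facts.

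* An arm with feature $(0,-1)$, which we call *off*, has index $-1+o(1)$ except with superpolynomially small probability. The other indices below are $o(1)$ in the same sense. We may therefore ignore pulls of arms that are off.
* If an arm has feature $(x,x')$ with $x'=O(|x|\sqrt{\gamma/n_a})$, then the law of its index is within total variation $O(T^{-1/3})$ of the law of
$$x'+x\sqrt{\gamma/n_a}\,\big(Z_a+W_a/\sqrt\gamma\big).\tag{15}$$

To finish the preparation, offer each arm in turn the feature $(\sqrt{nh},0)$ for $1/h$ rounds, with all other arms off. Now $n_a=n+\lambda$ for every $a$. Let $W$ be the current value of $W_0$. It converges in law to $\mathcal N(0,1)$.

**Phase 1 (recording $W$).** For each $a\ge1$ in turn, run $1/h$ rounds. Arm $a$ has feature $(\pm\sqrt{nh},0)$ with a fresh fair sign, arm $0$ has feature $(\gamma^{-1/4}\sqrt{nh},0)$, and the other arms are off.

Throughout this phase, $n_0/n=1+o(1)$. By Doob's inequality, $W_0=W+o_P(1)$ and $W_a=O_P(1)$ uniformly. Use (15), expand $\Phi$ at zero, and average over the sign. The probability of pulling $a$ is
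$$\tfrac12-\phi(0)\,\epsilon W\sqrt{n_a/n}+o_P(\epsilon).$$
The martingale fluctuation of $n_a/n$ is $O_P(\sqrt h)$. After a fraction $s$ of these rounds, we thus have $n_a/n=1+s/2+o_P(1)$. Summing the pull probabilities, we find at the end of the phase that
$$n_a=\tfrac32n\big(1-c_1\epsilon W+o_P(\epsilon)\big),\qquad c_1=\tfrac23\phi(0)\int_0^1\sqrt{1+s/2}\,ds.\tag{16}$$

**Phase 2 (amplification).** Run $\lfloor\tau/h\rfloor$ rounds with arm $0$ off. Put
$$b_k=\tfrac32n(1-h)^{-k},\qquad x_k^2=\tfrac85mh\,b_k,\qquad\kappa^2=\frac{\gamma x_k^2}{b_{k-1}}=\frac{8m\gamma h}{5(1-h)} .$$
In round $k$, a uniformly random arm $j\in[m]$ has feature $(\pm x_k,u\kappa)$. The other arms in $[m]$ have features $(\pm x_k/2,0)$. All signs are independent and fair. Since $e^\tau\le\gamma^{3/4}$, these features tend to zero uniformly.

Let $y_k=(n_a/b_k)_{a\in[m]}$ after round $k$, and stop if it leaves $[1/5,2]^m$. Doob's inequality on each stretch of $1/h$ rounds gives $\max W_a^2=O_P(\tau)$ over the phase. An equal mixture of $\mathcal N(\eta,1)$ and $\mathcal N(-\eta,1)$ is within total variation $O(\eta^2)$ of $\mathcal N(0,1)$. By (15), the pull probabilities given $j$ are therefore $p_{a|j}(y_{k-1})+o_P(\epsilon)$, uniformly in $k$. Consequently
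$$y_k=y_{k-1}+h\,\mathbf f(y_{k-1})+h\,o_P(\epsilon)+(\Xi_k-\Xi_{k-1}),$$
where $\Xi$ is a martingale that starts at zero and has increments $O(h)$. In particular, $\max_k|\Xi_k|=O_P(\sqrt{h\tau})=o_P(\epsilon)$.

We compare $y_k$ with $\bar y_k=\psi(-c_1W\epsilon e^{\Lambda kh})\mathbf 1$, which satisfies the noiseless recursion up to $O(h^2)$ per step. By tightness, we may restrict to bounded $|W|$. Then $|\bar y_k-\mathbf 1|\le C\epsilon e^{\Lambda kh}$.

Put $E_k=|y_k-\Xi_k-\bar y_k|$, so that $E_0=o_P(\epsilon)$ by (16). For small $h$, we have $\|I+h\nabla\mathbf f(\mathbf 1)\|_{\rm op}=1+\Lambda h$. Hence, as long as $E_{k-1}\le\frac1{10}\epsilon e^{\Lambda(k-1)h}$,
$$E_k\le\big(1+\Lambda h+Ch\,\epsilon e^{\Lambda kh}\big)E_{k-1}+h\,o_P(\epsilon).$$
Since $\sum_kh\epsilon e^{\Lambda kh}=O(1)$, iteration gives $E_k\le e^{\Lambda kh}o_P(\epsilon)$ uniformly in $k$. With probability tending to one, the condition on $E_{k-1}$ therefore persists and the process is never stopped. If $b$ is the final value of $b_k$, the phase ends with
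$$n_1/b=\psi(-c_1W)+o_P(1).$$

**Phase 3 (feedback to arm 0).** Run $1/h$ rounds. Arm $0$ has feature $(\sqrt{nh},0)$, arm $1$ has feature $(\sqrt{bh},0)$, and all other features are zero. Put $z_0=n_0/n$ and $z_1=n_1/b$.

Both $W_0$ and $W_1$ are $O_P(1)$ throughout. By (15), arm $0$ is pulled with probability $\chi(z_0,z_1)+o_P(1)$, where
$$\chi(z_0,z_1)=\mathbb P\Big(\frac{Z_0}{\sqrt{z_0}}>\max\Big\{0,\frac{Z_1}{\sqrt{z_1}}\Big\}\Big)=\frac14+\frac1{2\pi}\arctan\sqrt{z_1/z_0}.$$
The symmetric formula holds for arm $1$. By Gronwall's inequality, $(z_0,z_1)$ follows, up to $o_P(1)$, the solution on $[0,1]$ of
$$\dot z_0=\chi(z_0,z_1),\qquad\dot z_1=\chi(z_1,z_0),\qquad (z_0,z_1)(0)=\big(1,\psi(-c_1W)\big).$$
The function $\chi$ is strictly increasing in its second argument. By the comparison principle for cooperative systems, $z_0(1)$ is strictly increasing in $z_1(0)$. Thus the experiment ends with
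$$n_0/n=1+\rho(W)+o_P(1),$$
where $\rho:\mathbb R\to[1/4,1/2]$ is continuous and strictly decreasing.

### C.3 Conclusion

The limit of $n_0/n$ is nondegenerate, so the algorithm is not stable. With probability tending to one, $\lambda_{\min}(V_T)\ge n/2$, and $n/\lambda\to\infty$.

The increment of $M_0/\sqrt n$ in Phase 3 has predictable variation $\rho(W)+o_P(1)$, and $W$ is known at the start of that phase. Also $r_0=0$. Applying the martingale central limit theorem conditionally, $\sqrt n$ times the least-squares slope of arm $0$ converges in law, jointly with $n_0/n$, to
$$\zeta=\frac{W+\sqrt{\rho(W)}\,W'}{1+\rho(W)} .$$
Here $W$ and $W'$ are independent standard normals. Since $1/(1+\rho)$ is strictly increasing, $\mathbb E\zeta>0$.

Finally, run $R$ copies of the experiment in succession on disjoint coordinates, so that $d=2KR$. Fill the remaining rounds with zero features. The copies are independent. Let $v^\top\theta=0$ be the sum of the $R$ slopes of arm $0$.

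The residual sum of squares differs from $\sum_t\xi_t^2$ by $o_P(T)$, so $\hat\sigma\to1$ in probability. The Wald statistic for $v^\top\theta$ therefore converges in law to
$$\frac{\sum_{j\le R}\zeta_j}{\big(\sum_{j\le R}(1+\rho(W^{(j)}))^{-1}\big)^{1/2}},$$
where the pairs $(\zeta_j,W^{(j)})$ are independent copies of $(\zeta,W)$. The denominator is at most $\sqrt R$, so by the law of large numbers this variable tends to infinity in probability as $R\to\infty$. A sufficiently large fixed $R$ makes the limiting coverage at most $\beta$. ∎

## Appendix D: Remaining proofs

**Proof of Lemma 1.** Let $M_T=\sum_tX_t\xi_t$. Use the filtration that reveals $X_t$ before $\xi_t$. The predictable variation of $U_T^{-1/2}M_T$ is
$$\sigma^2U_T^{-1/2}\Sigma_TU_T^{-1/2}=\sigma^2(I-\lambda U_T^{-1})+o_P(1).$$
The conditional Lyapunov condition holds because $\sum_t\|X_t\|^4_{U_T^{-1}}=O_P(1/\lambda)$. By the martingale central limit theorem [11, Corollary 3.1], every subsequence has a further subsequence along which $U_T^{-1/2}M_T\Rightarrow\mathcal N(0,\sigma^2\Omega)$ with $\Omega\preceq I$. Together with stability, this proves (a).

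In case (b), $\Omega=I$ and $B_T:=U_T^{-1/2}\Sigma_TU_T^{-1/2}\to I$ in probability. With $\tilde v=U_T^{-1/2}v$,
$$\frac{v^\top(\check\theta-\theta)}{\|v\|_{\Sigma_T^{-1}}}=\frac{\tilde v^\top B_T^{-1}U_T^{-1/2}M_T}{\|\tilde v\|_{B_T^{-1}}}\Rightarrow\mathcal N(0,\sigma^2).$$
Finally, $\hat\sigma^2=T^{-1}\big(\sum_t\xi_t^2-\|M_T\|^2_{\Sigma_T^{-1}}\big)\to\sigma^2$ in probability. ∎

**Proof of Corollary 1.** Under (3), the bracket in Theorem 1 is $O(\omega^{-1/2}L^{-2})$. Taking $\varepsilon=\omega^{-1/8}/L$ proves stability.

For the last claim, note that $U_{t-1}\preceq2\gamma I$ when $t\le\gamma$. In these rounds of (2), every nonzero linear function of the sampled parameter has a mean of at most $\sqrt2|\theta|$ standard deviations in absolute value. In either setting, each nonzero offered feature is therefore chosen with probability at least $\Phi(-\sqrt2|\theta|)^K$. It follows that $\lambda_{\min}(U_T)$ is at least a constant multiple of $\min(\gamma,T)$, which dominates $\lambda$. Stability transfers this bound to $V_T$. ∎

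**Proof of Proposition 1.** By [1, Theorem 2], with probability at least $1-1/T$, for all $t\le T$,
$$\|\hat\theta_t-\theta\|_{V_t}\le\sigma\sqrt{\Gamma+2\log T}+\sqrt\lambda\,|\theta|\le\sqrt\gamma .$$
Rounds that begin with this bound violated contribute at most $2|\theta|$ to the regret in total.

In any other round, condition on the past and the context. Put $\mu_a=x_a^\top\theta$, $\mu^*=\max_a\mu_a$ and $s_a=\sqrt\gamma\|x_a\|_{V^{-1}}$. The index $I_a$ is Gaussian with standard deviation $s_a$, and its mean is within $s_a$ of $\mu_a$. By Cauchy–Schwarz, the chosen action $A$ satisfies
$$\mathbb E[I_A-\mu_A]\le(1+\sqrt K)\sqrt{\mathbb Es_A^2}.$$

We now use the optimism argument of [2, 3] together with the Gaussian Poincaré inequality, as in [21]. They give $\mathbb P(I_A\ge\mu^*)\ge\Phi(-1)$ and $\operatorname{Var}(I_A)\le\mathbb Es_A^2$. By Chebyshev's inequality,
$$\mu^*-\mathbb EI_A\le\sqrt{\mathbb Es_A^2/\Phi(-1)} .$$
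Since $s_A^2=\gamma\ell_t$, the conditional regret of the round is at most $C\sqrt{\gamma\,\mathbb E\ell_t}$. Sum over $t$, and apply Cauchy–Schwarz with $\sum_t\ell_t\le2\Gamma$. ∎
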